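# Partial Means on an Unknown Common Support: Minimax Rates and the Number of Treatment Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial means are often reported on a common support, the set of control values where the density exceeds a threshold at every treatment value under study. Lee (2018) treats the estimation of this set as negligible and obtains a rate that depends only on the dimension $d_t$ of the treatment. We show that it brings back the dimension $d_v$ of the controls. Assume Hölder smoothness $r\ge1$, a density bounded away from zero and a margin condition at the trimming boundary, and put $\rho=r/(2r+d_t+d_v)$. For a cube of treatment values the minimax risk has exact order $(\log n/n)^\rho$, the sup-norm rate for the whole density. For a well-separated grid of $L\ge2$ values and $d_v\ge2$, there is a transition at $L\approx(\log n)^2$. If $(\log n)^{2+\gamma}\le L\le n$ for some fixed $\gamma>0$, the risk has exact order $(\log L/n)^\rho$. If $L\le(\log n)^2$, it is $n^{-\rho}(\sqrt L/\log n)^{1-\rho}$ up to powers of $\log\log n$, and up to constants for bounded $L$. For $d_v\ge2$, every sequence of estimators also fails to beat the exponent $\rho$ at some fixed distribution. This gives a counterexample to Lee's Theorem 1 as stated.

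## 1 Introduction

This paper asks how accurately a partial mean can be estimated when the common support has to be learned from the data. Comparing doses of a continuous treatment requires a subpopulation that could have received each of them. Lee (2018), in arXiv:1811.00157, builds this requirement into the parameter. With outcome $Y$, treatment $T\in\mathbb R^{d_t}$ and controls $V\in\mathbb R^{d_v}$, her unweighted *trimmed partial mean* is

$$
\theta(t)=\mathbb E\big[\,\mathbb E[Y\mid T=t,V]\,\pi(V)\big],\qquad \pi(v)=\mathbf 1\Big\{\inf_{t'\in\mathcal T^*}f_{TV}(t',v)\ge c\Big\}. \tag{1}
$$

The set $\mathcal T^*$ collects the treatment values of interest. It is a range in her theory and a finite grid in her application.

Partial means are attractive because averaging over $V$ removes $d_v$ from the convergence rate. Lee's theorems retain this property when $\pi$ is replaced by a kernel estimate. We show that no estimator can retain it.

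Our main contribution is to determine how the minimax risk depends on the number $L$ of values in $\mathcal T^*$. Under the smoothness, margin and separation conditions of Section 2, with $d_v\ge2$ and $\rho=r/(2r+d_t+d_v)$, the rates are as follows.

| Treatment values | Minimax risk | Precision |
|---|---|---|
| $L\ge2$ fixed | $n^{-\rho}(\log n)^{\rho-1}$ | up to constants |
| $2\le L\le(\log n)^2$ | $n^{-\rho}(\sqrt L/\log n)^{1-\rho}$ | up to $(\log\log n)^{4}$ |
| $(\log n)^{2+\gamma}\le L\le n$ | $(\log L/n)^{\rho}$ | up to constants |
| $L>n$, or a cube | $(\log n/n)^\rho$ | up to constants |

Two treatment values, the fewest that define a treatment effect, already produce the full-dimensional exponent. With a range of values, the single number $\theta(t)$ is as hard to estimate as the entire density $f_{TV}$ in sup norm.

The transition at $(\log n)^2$ can be explained as follows. The trimming boundary crosses polynomially many independent cells, so one can afford to average cell statistics whose variance is a small power of $n$. At a single dose, locating the density relative to $c$ to within a fraction $1/k$ of the kernel error costs a variance of about $e^{k}$. Detecting whether *any* of $L$ doses falls below $c$ requires a polynomial of degree about $\sqrt L$ in these statistics. The budget is therefore $k\sqrt L\approx\log n$, and it runs out at $L\approx(\log n)^2$. We prove both sides of this calculation.

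Section 2 gives the model and the estimators, and Section 3 states the theorems. Section 4 applies them to Lee's estimator and to the generalized propensity score. Section 5 treats related parameters and confidence intervals, and Section 6 concludes. Proofs are collected in the Appendix.

Distances are in the maximum norm. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $(r,d_t,d_v,c,M)$, and on $\gamma$ where it appears. They do not depend on $L$. All statements are for sufficiently large $n$.

### 1.1 Related Literature

Partial means go back to Newey (1994). Trimming appears in Imbens and Newey (2009) and Crump et al. (2009). Flores et al. (2012) intersect supports across doses, and Branson et al. (2023) smooth the trimming indicator for a continuous treatment.

The closest results concern a *single* inequality. Chen and Gao (2025) obtain the minimax rate $n^{-r/(2r+1)}$ for an integral over the upper contour set of a sufficiently smooth function. Verdinelli and Wasserman (2026) truncate the generalized propensity score at one dose. They show that estimating the truncation set dominates the error of a plug-in estimator, whose variance then involves two bandwidths. In both papers the unknown boundary costs one dimension. We show that intersecting over doses costs all of them. The cause is the possibility of ties in the infimum. Hirano and Porter (2012) show that such nondifferentiability rules out regular estimation in finite-dimensional problems.

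Moment matching and trigonometric approximation for nonsmooth functionals are due to Lepski, Nemirovski and Spokoiny (1999). Localization by a pilot estimate is used by Cai and Low (2011) and Han, Jiao and Mukherjee (2020). Koch et al. (2026) study the value of an optimal choice between two actions. These works concern a kink in one variable, which corresponds to $L=2$. Our expansion across resolution levels is in the spirit of Kerkyacharian and Picard (1996).

The factor $\sqrt L$ comes from the approximate degree of the OR function (Nisan and Szegedy, 1994). Our priors adapt the dual block composition of complexity theory (Shi and Zhu, 2009; Sherstov, 2013; Bun and Thaler, 2015). A related statistical problem on the Boolean cube is population recovery (Polyanskiy, Suresh and Wu, 2017).

## 2 Setup and Estimation

We observe $n$ independent copies of $(Y,T,V)$, with $Y\in[0,1]$ and $(T,V)\in[0,1]^d$, where $d=d_t+d_v$ and $d_t,d_v\ge1$. Taking $Y$ to be an indicator covers the distribution function of a potential outcome at a fixed point. Write $f$ for the density of $(T,V)$, $f_V$ for that of $V$, and $m(t,v)=\mathbb E[Y\mid T=t,V=v]$.

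The set $\mathcal T^*$ is either the cube $[1/4,3/4]^{d_t}$, in which case $L=\infty$, or a set of $L\ge2$ points of this cube at mutual distance at least $L^{-1/d_t}/M$. It may change with $n$. Regular grids qualify.

Fix $c\in(0,1)$. We treat two trimming rules together. The threshold $\tau(v)=c$ gives (1). The threshold $\tau(v)=cf_V(v)$ trims on the conditional density $f_{T|V}$. In either case put

$$
g(t,v)=f(t,v)-\tau(v),\qquad g_*(v)=\min_{t\in\mathcal T^*}g(t,v),\qquad \pi(v)=\mathbf 1\{g_*(v)\ge0\}.
$$

For a given $t\in\mathcal T^*$, the target is $\theta=\int w\pi$, where $w(v)=m(t,v)f_V(v)$.

**Assumption 1 (Smoothness).** For some $r\ge1$, the functions $f$ and $m$ have Hölder norm of order $r$ at most $M$, and $f\ge1/M$.

For integer $r$, this means that the derivatives of order $r-1$ are Lipschitz.

**Assumption 2 (Margin).** For every $x>0$ and every cube $\mathcal Q\subset[0,1]^{d_v}$ of side $\ell$,
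$$\mathrm{Leb}\{v\in\mathcal Q:|g_*(v)|\le x\}\le Mx\,\ell^{d_v-1}.$$

Assumption 2 expresses that $g_*$ crosses zero with a nonzero slope. It excludes densities that are flat at the threshold, so flatness of that kind plays no part in our lower bounds.

Let $\mathcal P$ be the set of distributions satisfying both assumptions, with $M$ larger than a constant depending on $(r,d_t,d_v,c)$. The minimax risk is
$$
R_n=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta|.
$$

Our estimators use independent subsamples and have three steps. Appendix C gives the details.

- **Step 1 (Integrand).** Form a bounded, slightly undersmoothed kernel estimate $\hat w$.
- **Step 2 (Common support).** Form a kernel estimate $\tilde g$, with error of order $A$.
  - (a) *Plug-in.* Set $\hat\pi(v)=\mathbf 1\{\min_{t\in\mathcal T^*}\tilde g(t,v)\ge0\}$.
  - (b) *Bias-corrected.* Set $\hat\pi(v)=0$ if $\tilde g(t_l,v)<-A$ at some grid point $t_l$. Otherwise, at each $t_l$ with $\tilde g(t_l,v)\le A$, estimate a sharp approximation to $\mathbf 1\{g(t_l,v)<0\}$ almost without bias. Combine these estimates by a multilinear polynomial of degree about $\sqrt L$.
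- **Step 3 (Partial mean).** Let $\hat\theta$ be $\int\hat w\hat\pi$, truncated to $[0,1]$.

If $\pi$ is known and $r\ge d_v$, Steps 1 and 3 attain the usual rate $n^{-r/(2r+d_t)}$; see (7) below.

## 3 Asymptotic Results

Each theorem holds for both trimming rules. The lower bounds remain true when $m$ and $f_V$ are known.

### 3.1 Many treatment values

**Theorem 1 (Plug-in rate).** *Under Assumptions 1 and 2, the estimator using Step 2(a) has risk $\lesssim(\log(L\wedge n)/n)^\rho$ for every $L\ge2$. Suppose either that $L\ge(\log n)^{2+\gamma}$ for a fixed $\gamma>0$, or that $d_v=1$. Then*
$$
R_n\asymp\Big(\frac{\log(L\wedge n)}{n}\Big)^{\rho},\qquad \rho=\frac{r}{2r+d_t+d_v}.
$$

In this regime, averaging over $V$ does not gain even a logarithm.

### 3.2 Few treatment values

**Theorem 2 (Bias correction).** *Let Assumptions 1 and 2 hold, with $d_v\ge2$ and $2\le L\le(\log n)^3$. Put*
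$$a_n=n^{-\rho}\min\Big\{1,\frac{\sqrt L}{\log n}\Big\}^{1-\rho}.$$
*Then*
$$
\frac{a_n}{(\log L)^3}\ \lesssim\ R_n\ \lesssim\ a_n\min\{L,(\log\log n)^4\}.
$$
*In particular, $R_n$ has exact order $n^{-\rho}(\log n)^{\rho-1}$ for bounded $L$.*

For $d_v\ge2$, the two theorems cover every $L\ge2$. If $L\asymp(\log n)^\beta$ with $\beta\ge0$, they give
$$
R_n=n^{-\rho}(\log n)^{-(1-\rho)(1-\beta/2)_++o(1)}.
$$
So the rate of Theorem 1 can be improved by a power of $\log n$ if $\beta<2$, and cannot be improved if $\beta>2$.

### 3.3 A fixed distribution

A minimax bound alone does not contradict a limit theorem stated for each fixed distribution. The next result applies to that setting.

**Theorem 3 (Fixed distribution).** *Let $d_v\ge2$, and let $\mathcal T^*$ and $t$ be fixed. For every sequence of estimators $\hat\theta_n$ there is one $P\in\mathcal P$ such that*
$$
P\big(|\hat\theta_n-\theta|\ge n^{-\rho}/\log n\big)\ge1/5\quad\text{for infinitely many }n.
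$$
*Under this $P$, the control $V$ is uniform, $Y$ is Bernoulli$(1/2)$ and independent of $(T,V)$, and $\{\pi=1\}$ lies in the open unit cube.*

## 4 Examples

### 4.1 The kernel partial mean estimator

Take $d_t=1$, $d_v=2$, $\mathcal T^*=[1/4,3/4]$ and weight one. Let the outcome be uniform on $[0,1]$ and independent of $(T,V)$, and evaluate its distribution function at $1/2$. Use a smooth, compactly supported fourth-order kernel with bandwidth $n^{-1/9}$.

For every density satisfying Assumption 1 with $r=7$, the hypotheses of Theorem 1 in Lee (2018) hold, with $a=2$ and $\Delta=6$ in her notation. That theorem asserts an error of order $O_p(n^{-4/9})$. Here $\rho=7/17<4/9$, so Theorem 3 supplies a distribution at which the assertion fails.

The gap is in her appendix on trimming. It argues that the estimated and true indicators of an observation agree with probability tending to one. This holds for each observation separately, but it does not make the fraction of misclassified observations small enough. Our results do not contradict her expansions when $\pi$ is known.

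### 4.2 The generalized propensity score

Let $V$ be the covariate vector under unconfoundedness. Following Hirano and Imbens (2004), Lee regresses on the scalar generated regressor $f_{T|V}(t|V)$. She keeps the units with $\inf_{t\in\mathcal T^*}f_{T|V}(t|V)\ge c$, which is our second trimming rule.

In our least favorable distributions $m$ is constant. Regressing on the score and regressing on $V$ therefore define the same target, and the lower bounds apply to her procedure. With a nonparametric score, the dimension removed from the regression returns through the common support. For example, take $r=4$, one treatment and four continuous covariates. The exponent is $4/13$, whereas $4/9$ is attainable with a known support. The bounds do not apply to a correctly specified parametric score.

## 5 Inference for the Treatment Effects

Normalizing or differencing the partial mean does not remove the difficulty.

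**Corollary 1 (Related parameters).** *Under the conditions of Theorems 1 and 2, their lower bounds also hold for:*

1. *the trimmed proportion $1-\mathbb E\pi(V)$;*
2. *the effect $\theta(t)-\theta(\bar t)$, for fixed distinct $t,\bar t\in\mathcal T^*$;*
3. *the normalized mean $\theta(t)/\mathbb E\pi(V)$.*

*For each of these parameters and for $\theta(t)$, any interval with coverage at least $0.9$ over $\mathcal P$ has worst-case expected length at least a constant times the same lower bound.*

The first parameter determines the width of the Imbens–Newey bounds that Lee estimates.

## 6 Conclusion

Under Assumptions 1 and 2, intersecting an unknown support over two or more treatment values removes the dimension reduction of a partial mean. With at least two controls, bias correction recovers a power of $\log n$ until the grid has about $(\log n)^2$ points.

We have not determined the powers of $\log\log n$ in Theorem 2. Our least favorable densities are nearly tied across doses on part of the trimming boundary, and models that exclude near ties may admit faster rates. We also keep $c$ fixed and do not impose the exclusion restrictions of a triangular model.

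# Appendix

Section A collects facts about polynomials. Section B constructs the least favorable distributions and proves the lower bounds. Section C defines the estimators and proves the upper bounds. Throughout, $\lambda=\log\log n$.

## A Preliminaries

Let $\mathsf T_k$ be the Chebyshev polynomial of degree $k$. For $y\ge1$,
$$\tfrac12\big(y+\sqrt{y^2-1}\big)^k\le\mathsf T_k(y)\le\big(y+\sqrt{y^2-1}\big)^k.$$
We use the classical inequalities of Chebyshev and Bernstein (see DeVore and Lorentz, 1993). If $p$ has degree at most $k$ and $|p|\le1$ on $[-1,1]$, then
$$
|p(y)|\le\mathsf T_k(y)\quad(y\ge1),\qquad |p(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^k\le e^{k|z|}\quad(z\in\mathbb C). \tag{2}
$$
We also use a theorem of Nisan and Szegedy (1994). There is an absolute constant $\kappa_1>0$ such that every real polynomial within $1/3$ of $\mathbf 1\{b=0\}$ on $\{0,1\}^G$ has degree at least $\kappa_1\sqrt G$.

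**Lemma A.1 (Boolean cube).**

(i) *For every $G\ge1$ there are probability measures $\omega_0,\omega_1$ on $\{0,1\}^G$ that agree on all polynomials of degree less than $\kappa_1\sqrt G$ and satisfy $\omega_0(0)-\omega_1(0)\ge2/3$.*

(ii) *For $L\ge2$ and an integer $q\ge1$ there is a multilinear polynomial $\Psi$ of degree at most $\min(L,q)$, with $\Psi(0)=1$ and $|\Psi|\le2e^{-2q/\sqrt L}$ on the rest of $\{0,1\}^L$.*

*Proof.* (i) The uniform distance from $\mathbf 1\{b=0\}$ to these polynomials exceeds $1/3$. By duality, some signed measure of total variation norm 2 annihilates them and gives the origin mass at least $2/3$. It annihilates constants, so its positive and negative parts are probability measures.

(ii) Take
$$\mathsf T_q\Big(\frac{L+1-2\sum_lb_l}{L-1}\Big)\Big/\,\mathsf T_q\Big(\frac{L+1}{L-1}\Big)$$
and reduce it using $b_l^2=b_l$. At nonzero vertices the numerator is at most one in absolute value. The denominator is at least $\frac12\big(\frac{\sqrt L+1}{\sqrt L-1}\big)^q\ge\frac12e^{2q/\sqrt L}$. ∎

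Call probability measures $\nu_0,\nu_1$ on $[0,1]$ *$k$-matched* if their first $k$ moments agree.

**Lemma A.2 (Matched moments).** *Let $k\ge1$.*

(i) *For $0<\delta<1$ there is a $k$-matched pair with $\nu_0([0,1-\delta])=1$ and $\nu_1(\{1\})\ge\big(\frac{1-\sqrt\delta}{1+\sqrt\delta}\big)^k$.*

(ii) *There is an absolute constant $\kappa_2>0$ with the following property. For $L\ge2$ and $\delta=\kappa_2/(k\log^2L)$, some $k$-matched pair has $\nu_0((\frac12,1])\le1/(6L)$ and $\nu_1([\frac12+\delta,1])\ge5/6$.*

*Proof.* (i) Let $x_0,\dots,x_k$ be the extremal points of the Chebyshev polynomial of $[0,1-\delta]$. Lagrange interpolation gives $p(1)=\sum_j\ell_jp(x_j)$ whenever $\deg p\le k$. The $\ell_j$ sum to one and alternate in sign, so $\sum_j|\ell_j|=\mathsf T_k(\frac{1+\delta}{1-\delta})$. Let $\nu_0$ have masses $\ell_j^+$ at the $x_j$. Let $\nu_1$ have masses $\ell_j^-$ there and mass one at 1. Divide both by their common total mass, which is at most $\mathsf T_k(\frac{1+\delta}{1-\delta})\le\big(\frac{1+\sqrt\delta}{1-\sqrt\delta}\big)^k$.

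(ii) It suffices to find a $k$-matched pair with
$$\nu_1([\tfrac12+\delta,1])-L\nu_0((\tfrac12,1])\ge5/6.$$
The left side is affine and upper semicontinuous on the weakly compact set of pairs of probability measures. Add the Lagrange term $\int p\,d(\nu_0-\nu_1)$, with $\deg p\le k$. If no such pair exists, the minimax theorem gives a polynomial $p$ with
$$
\sup_{[0,1]}\big(\mathbf 1_{[1/2+\delta,1]}-p\big)+\sup_{[0,1]}\big(p-L\mathbf 1_{(1/2,1]}\big)<5/6.
$$
Add a constant to $p$ so that the first supremum is zero. Then $0\le p\le L+1$ on $[0,1]$, $p\le5/6$ on $[0,\frac12]$, and $p(\frac12+\delta)\ge1$.

By (2), the polynomial $\tilde p(y)=p(\frac12+\frac y{2k})$ is bounded by $e^2(L+1)$ on the disc $|y|\le2$. By Cauchy's estimates, its Taylor polynomial $\tilde p_s$ of some degree $s\le C\log L$ is within $1/24$ of it on $[-1,1]$. Hence $|\tilde p_s|\le7/8$ on $[-1,0]$, and (2) gives
$$
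\tfrac{23}{24}\le\tilde p_s(2k\delta)\le\tfrac78\,\mathsf T_s(1+4k\delta)\le\tfrac78\exp\big(2s\sqrt{2k\delta}\big).
$$
This is false when $\kappa_2$ is small. ∎

**Lemma A.3 (Approximate step).** *Let $L\ge2$, $\sigma=\lceil\log_2L\rceil+1$ and $k\ge\sigma$. There is a trigonometric polynomial $H$ of degree at most $k$, with values in $[0,1]$, such that*
$$
|H(x)-\mathbf 1\{x<0\}|\le\frac1L\Big(\frac{10\sigma}{kx}\Big)^2\qquad\text{for }\ \frac{20\sigma}k\le|x|\le\frac\pi2.
$$

*Proof.* In this lemma $\pi$ is the usual constant. Put $k'=\lfloor k/\sigma\rfloor\ge k/(2\sigma)$ and $D(x)=\sin(k'x/2)/(k'\sin(x/2))$. Let $X$ have density proportional to $D^{2\sigma}$ on $[-\pi,\pi]$. Let $H$ be the periodic convolution of this density with $\mathbf 1_{[-\pi,0)}$.

For $|x|\le\pi/2$, the error is at most $\Pr(|X|\ge|x|)$. We have $|D(y)|\le\pi/(k'|y|)$, and $D(y)\ge2/\pi$ for $|y|\le\pi/k'$. Integrating gives
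$$\Pr(|X|\ge|x|)\le\big(5/(k'|x|)\big)^{2\sigma-1}.$$
On the stated range $5/(k'|x|)\le1/2$, and $2^{2\sigma-3}\ge L$. ∎

## B Lower Bounds

### B.1 The family of distributions

Choose a smooth function $p_0:[0,1]^{d_v}\to[c/2,1]$ with three properties:

- the set $\{p_0\ge c\}$ lies in the open unit cube;
- $\nabla p_0\ne0$ on $\{p_0=c\}$;
- $p_0(v)=c+v_1-\frac12$ on a small cube $\mathcal Q_0$ centered at $(\frac12,\dots,\frac12)$.

A suitable function of the signed distance to a smooth convex body with a flat face will do. Next choose a smooth $\chi\le1$ on $[0,1]^{d_t}$ with $\chi=1$ on $[1/8,7/8]^{d_t}$ and $\int\chi=0$. Then
$$f_0(t,v)=1-\chi(t)(1-p_0(v))$$
is a density. It is at least $c/2$, and it equals $p_0(v)$ for $t\in[1/8,7/8]^{d_t}$.

Let $\phi$ be smooth and supported in $(-\frac12,\frac12)^{d_t}$, with $|\phi|\le1=\phi(0)$ and $\int\phi=0$. Let $\psi(u)=\prod_j\psi_0(u_j)$, where $\psi_0$ is smooth, takes values in $[0,1]$, is supported in $(-\frac12,\frac12)$ and equals one on $[-\frac14,\frac14]$.

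For small $h$, place $N\asymp h^{1-d_v}$ disjoint cubes of side $h$ in $\mathcal Q_0$, with centers $v^i$ on $\{v_1=\frac12\}$. We call them cells. Choose $t_1,\dots,t_{L'}\in\mathcal T^*$ at mutual distance at least $h$. Greedy selection permits any $L'\le\min\{L,(3Mh)^{-d_t}\}$. For $x\in[0,1]^{N\times L'}$, define
$$
f_x(t,v)=f_0(t,v)-\kappa h^r\sum_{i,l}x_{il}\,\phi\Big(\frac{t-t_l}h\Big)\psi\Big(\frac{v-v^i}h\Big), \tag{3}
$$
where $\kappa\le c/4$ is a small constant. Let $Y$ be an independent Bernoulli$(1/2)$ variable.

The bumps have disjoint supports and bounded Hölder norms, so Assumption 1 holds. Since $\int\chi=\int\phi=0$, we have $f_V=1$, and the two trimming rules coincide. Outside the cells $g_*=p_0-c$. On cell $i$,
$$
g_*(v)=v_1-\tfrac12-\kappa h^r\psi\Big(\frac{v-v^i}h\Big)\max_lx_{il}.
$$

Because $r\ge1$ and $\kappa$ is small, $\partial_1g_*\ge1/2$ on $\mathcal Q_0$. The set $\{p_0=c\}$ is covered by finitely many open boxes, on each of which some partial derivative of $p_0$ is bounded away from zero. Off these boxes, $|p_0-c|$ is bounded away from zero. Fubini's theorem now gives Assumption 2.

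In each cell, $g_*$ vanishes at a value of $v_1$ within $h/4$ of $\frac12$, where the first factor of $\psi$ equals one. Therefore, with $C_*=\frac\kappa2(\int\psi_0)^{d_v-1}$,
$$
\theta(f_x)=\theta(f_0)-C_*h^{r+d_v-1}\sum_{i=1}^N\max_lx_{il}. \tag{4}
$$

To bound distances between mixtures, we replace the sample by a Poisson process of intensity $2nf_x$. This process yields a sample of size $n$ with probability tending to one, so the replacement costs $o(1)$. Its restrictions to the supports of different bumps are independent.

Let $P_y$ be its law on the support of one bump with coefficient $y$. The Poisson likelihood formula gives
$$
\mathbb E_{P_0}\Big[\frac{dP_y}{dP_0}\frac{dP_{y'}}{dP_0}\Big]=e^{\mu yy'},\qquad \mu\le\frac{4\kappa^2}c\,nh^{2r+d}\le nh^{2r+d}. \tag{5}
$$
If $nh^{2r+d}=k/30$ and $\nu_0,\nu_1$ are $k$-matched, the Cauchy–Schwarz inequality yields
$$
\Big\|\int P_y\,d(\nu_1-\nu_0)(y)\Big\|_1^2\le\sum_{j>k}\frac{\mu^j}{j!}\le\sum_{j>k}(e/30)^j\le e^{-2k}. \tag{6}
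$$

### B.2 Composing the priors

Put $\zeta_0=1/(4r+2d)$.

**Proposition B.1.** *Let $d_v\ge2$. Let $G,s,k$ be positive integers with $Gs<L$, $Gs\le n^{\zeta_0}$ and*
$$
2\log(2Gs)+\frac{2\log n}{\kappa_1\sqrt G}\le k\le(\log n)^2.
$$
*Suppose a $k$-matched pair and an interval $[u_0,u_0+\delta]\subset[0,1]$, with $\delta\ge(\log n)^{-3}$, satisfy*
$$
Gs\,\nu_0((u_0,1])\le\tfrac16,\qquad \nu_1([0,u_0+\delta))^s\le\tfrac16.
$$
*Then every estimator has error at least $C^{-1}\delta(k/n)^\rho$, with probability at least $1/4$, under some density (3).*

*Proof.* Take $nh^{2r+d}=k/30$ and $L'=Gs+1$. Divide the $L'$ treatment values into $G$ groups of size $s$ and one reference value.

For $a\in\{0,1\}$, define prior $a$ independently across cells. In each cell, draw $b\sim\omega_a$ from Lemma A.1(i). Given $b$, draw all coefficients in group $j$ independently from $\nu_{b_j}$. Set the reference coefficient to a constant $u$, common to both priors.

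*Separation.* Let $x^*$ be the largest non-reference coefficient in a cell, and put
$$B=\delta^{-1}\big[\max(x^*,u_0+\delta)-\max(x^*,u_0)\big]\in[0,1].$$
Then $B=1$ if $x^*\le u_0$, and $B=0$ if $x^*\ge u_0+\delta$. The hypotheses give $|\mathbb E[B\mid b]-\mathbf 1\{b=0\}|\le1/6$. The prior means of $B$ therefore differ by at least $2/3-1/3=1/3$. So for some $u\in\{u_0,u_0+\delta\}$, the prior means of $\max_lx_{il}$ differ by at least $\delta/6$. Fix that $u$.

Since $d_v\ge2$, we have $N\delta^2\to\infty$. By (4) and Chebyshev's inequality, the two priors place $\theta$, with probability tending to one, in two intervals at distance $\gtrsim\delta h^r$.

*Indistinguishability.* Fix a cell. Let $Q_{j,0}$ and $Q_{j,1}$ be the laws of the data on the bumps of group $j$, given $b_j=0$ and $b_j=1$. By (6), $\|Q_{j,1}-Q_{j,0}\|_1\le se^{-k}$. Write $Q_{j,b_j}=Q_{j,0}+b_j(Q_{j,1}-Q_{j,0})$ and expand the product over $j$. The two laws of the cell then differ by
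$$
\sum_{S\subset\{1,\dots,G\}}\Big(\int\prod_{j\in S}b_j\,d(\omega_0-\omega_1)\Big)\bigotimes_{j\in S}(Q_{j,1}-Q_{j,0})\otimes\bigotimes_{j\notin S}Q_{j,0}.
$$
The coefficients are at most one in absolute value, and they vanish for $|S|<q:=\lceil\kappa_1\sqrt G\rceil$. Since $Gse^{-k}\le e^{-k/2}/2$, the norm of this difference is at most
$$\sum_{j\ge q}(Gse^{-k})^j\le e^{-kq/2}\le1/n.$$
Summing over cells, the two mixtures are at distance at most $N/n\to0$.

Suppose an estimator had error below half the separation, with probability above $3/4$, for every $x$. It would give a test between the mixtures whose two error probabilities sum to at most $1/2+o(1)$. This is impossible. ∎

### B.3 Lower bounds in Theorems 1 and 2

Put $L_1=\min(L,\lfloor n^{\zeta_0}\rfloor)$, so that $\log L_1\asymp\log(L\wedge n)$.

*Theorem 1, $d_v\ge2$.* Let $\beta=\gamma/(4+2\gamma)$ and take
$$k=\lceil5\log L_1\rceil,\qquad s=\lceil L_1^\beta\rceil,\qquad G=\lfloor(L_1-1)/s\rfloor.$$
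Then $G\gtrsim(\log n)^{2+\gamma/2}$, so the condition on $k$ holds. Apply Lemma A.2(i) with $u_0=1-\delta$, where $\delta=\delta(\gamma)$ is a constant small enough that $\nu_1(\{1\})\ge L_1^{-\beta/2}$. Then $\nu_0((u_0,1])=0$ and
$$\nu_1([0,1))^s\le\exp(-L_1^{\beta/2})\le1/6.$$
Proposition B.1 gives $R_n\gtrsim(\log L_1/n)^\rho$.

*Theorem 1, $d_v=1$.* There is one cell. Take $L'=L_1$ and $nh^{2r+d}=\frac12\log L_1$. Compare $x=0$ with a uniformly chosen coordinate vector. By (5), the chi-square divergence is at most $(\sqrt{L_1}-1)/L_1\le1/4$. By (4), the targets differ by $C_*h^r$. Le Cam's argument gives an error of at least $C_*h^r/2$ with probability at least $1/4$.

*Theorem 2.* Take $s=1$, $G=L-1$ and the smallest $k$ allowed by Proposition B.1. Then
$$k\lesssim\max\{1,\log n/\sqrt L\}\log L.$$
Lemma A.2(ii) supplies the pair, with $u_0=\frac12$. Hence
$$R_n\gtrsim n^{-\rho}k^{\rho-1}/\log^2L\gtrsim a_n/\log^3L.\qquad∎$$

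### B.4 Proof of Theorem 3

We accumulate perturbations along a sparse sequence of sample sizes, as in work on individual lower rates (Antos, Györfi and Kohler, 2000). Choose disjoint $(d_v-1)$-dimensional cubes $F_1,F_2,\dots$ in $\mathcal Q_0\cap\{v_1=\frac12\}$.

Start from $f^{(0)}=f_0$. Suppose $f^{(j-1)}$ has bumps only over $F_1,\dots,F_{j-1}$. The proof of Proposition B.1 applies with base density $f^{(j-1)}$ and cells over $F_j$, with a constant that now depends on $F_j$. Use $G=s=1$, $k\asymp\log n$ and Lemma A.2(ii) with $L=2$.

For every sufficiently large $n_j$, we obtain $f^{(j)}$ by adding bumps of width $h_j$, such that under $f^{(j)}$
$$|\hat\theta_{n_j}-\theta(f^{(j)})|\ge2n_j^{-\rho}/\log n_j$$
with probability at least $1/4$. Here the spare factor $(\log n_j)^\rho$ absorbs the constant.

Let $n_j$ grow so fast that $\sum_{i>j}h_i^r\le n_j^{-2}$. All bumps have disjoint supports, so the checks in Section B.1 apply to the limit $f^{(\infty)}$, and its law belongs to $\mathcal P$. Both $\|f^{(\infty)}-f^{(j)}\|_\infty$ and $|\theta(f^{(\infty)})-\theta(f^{(j)})|$ are at most $n_j^{-2}$. The laws of samples of size $n_j$ therefore differ by at most $1/n_j$ in total variation, and the claim follows. ∎

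### B.5 Proof of Corollary 1

Drawing $Y$ from any fixed conditional law given $(T,V)$ does not increase the distances above. By (4), we have in fact bounded from below the error in estimating $\mathbb E\pi(V)$. This proves the first case.

For the effect, let $m$ depend only on the treatment, with different values at $t$ and $\bar t$. The effect is then a nonzero multiple of $\mathbb E\pi(V)$.

For the normalized mean, let $m$ depend only on $v$, vanish on $\mathcal Q_0$ and be positive somewhere in $\{p_0>c\}$. The target is then a positive constant divided by $\mathbb E\pi(V)$. This is a bi-Lipschitz function of $\mathbb E\pi(V)$ on our family.

Finally, apply the probability bound to the midpoint of a confidence interval. With probability at least $0.25-0.1$, the interval covers the target while its midpoint is far from it. ∎

## C Upper Bounds

Use the first $N_0$ observations, where $N_0$ is Poisson with mean $n/2$. Return zero if $N_0>n$, an event of exponentially small probability. Random labels then give independent Poisson samples:

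- three of mean size $n/8$, used for $w$, for $\tau$ and for the pilot $\tilde g$;
- samples $\mathcal S_j$, $j\ge0$, of mean size $n_j=2^{-j}n/16$.

Let $\mathsf k$ be a Lipschitz kernel supported on $[0,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Put
$$K_{h,z}(z')=h^{-d}\prod_i\mathsf k\big(\pm(z_i'-z_i)/h\big).$$
The sign is negative only for control coordinates with $z_i>\frac12$. For small $h$ and $z\in\mathcal T^*\times[0,1]^{d_v}$, the support stays in the unit cube and the bias is $O(h^r)$. Below, $\eta>0$ is a small constant.

### C.1 The integrand and the threshold

Estimate $(mf,f,f_V)$ at $(t,v)$ with bandwidth $h_w$. Obtain $\hat w(v)$ by applying a compactly supported $C^2$ function that equals $y_1y_3/y_2$ on $[0,M]\times[1/M,M]^2$.

Then $\hat w$ is bounded. By Taylor's formula, its bias is $O(h_w^r+(nh_w^d)^{-1})$ and its variance is $O((nh_w^d)^{-1})$. Its values at points more than $2h_w$ apart are independent. Hence
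$$
\mathbb E\Big|\int(\hat w-w)\pi\Big|\lesssim h_w^r+\frac1{nh_w^d}+\frac1{\sqrt{nh_w^{d_t}}}. \tag{7}
$$
Taking $h_w=n^{-\beta}$, with $\beta$ slightly above $1/(2r+d)$, makes this $O(n^{-\rho-\eta})$.

Under the second trimming rule, estimate $\tau=cf_V$ with bandwidth $n^{-1/(2r+d_v)}$. Since $r/(2r+d_v)>\rho$, the standard uniform bound for kernel estimators gives $\|\hat\tau-\tau\|_\infty\le n^{-\rho-\eta}$ with probability $1-O(1/n)$. On this event, replacing $\tau$ by $\hat\tau$ changes $\pi$ on a set of measure at most $Mn^{-\rho-\eta}$. Assumption 2 continues to hold, with constant $2M$, for $x\ge n^{-\rho-\eta}$.

We may therefore condition on $\hat w$ and $\hat\tau$ and treat the threshold as known. It remains to bound $\mathbb E|\int\hat w(\hat\pi-\pi)|$. A dyadic decomposition of Assumption 2 gives, for cubes of side $\ell$ and $x\ge n^{-\rho-\eta}$,
$$
\int_{\mathcal Q}\min\{1,x^2/g_*(v)^2\}\,dv\lesssim x\,\ell^{d_v-1}. \tag{8}
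$$

### C.2 Upper bound in Theorem 1

Let $\log(L\wedge n)\le k\le\log n$, $h=(k/n)^{1/(2r+d)}$ and $A=C_1h^r$. Let $\tilde g$ be the pilot estimate with bandwidth $h$, and put $\mathcal E(v)=\sup_{t\in\mathcal T^*}|\tilde g-g|(t,v)$. For large $C_1$,
$$
\Pr(\mathcal E(v)>yA)\le3e^{-ky},\qquad y\ge1. \tag{9}
$$

To see this, note that Bernstein's inequality bounds the probability of a deviation $x$ from the mean, at one point, by $2\exp(-C^{-1}nh^d\min(x^2,x))$. Also $nh^dA^2=C_1^2k$. If $L\le n$, take a union bound over $L\le e^k$ points. Otherwise $k=\log n$, and we take a union bound over an $n^{-2}$-net. The discretization error is at most $Cn^{-2}$ times one plus the pilot sample size, and it exceeds $yA/4$ with probability at most $e^{-ny}$.

For Step 2(a), take $k=\log(L\wedge n)$. By (9),
$$\Pr(\hat\pi(v)\ne\pi(v))\lesssim\min\{1,A^2/g_*(v)^2\}.$$
Now (8) bounds the risk by a constant times $A\asymp(k/n)^\rho$. ∎

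### C.3 Bias correction at one treatment value

From now on $L\le(\log n)^3$, and $k$ is an integer with $\lambda^3\le k\le\log n$. Define $h$ and $A$ as above, take $H$ from Lemma A.3, and put $\epsilon=(\log n)^{-5}$. Fix $v$ and write $g_l=g(t_l,v)$.

**Lemma C.1.** *For each $l$ there are a number $\bar g_l$ and a real statistic $\hat H_l$ such that*
$$
|\bar g_l-g_l|\lesssim A/k,\qquad\Big|\mathbb E\hat H_l-H\Big(\frac{\bar g_l}{2A}\Big)\Big|\le\epsilon,\qquad\|\hat H_l\|_2\le e^{Ck}.
$$
*The statistic uses only those observations of the samples $\mathcal S_j$ that lie within distance $h$ of $(t_l,v)$.*

*Proof.* Let $z=(t_l,v)$ and $J=\lceil\log_2k\rceil$. Define
$$\varphi_0=K_{h,z},\qquad\varphi_j=K_{2^{-j}h,z}-K_{2^{1-j}h,z},\qquad D_j=\int\varphi_jf,\qquad\bar g_l=\sum_{j=0}^JD_j-\tau(v).$$
Since $r\ge1$, the first claim holds, and
$$
|D_j|\lesssim2^{-j}A\quad(j\ge1),\qquad n_j^{-1}\int\varphi_j^2f\lesssim2^{j(d+1)}A^2/k\quad(j\ge0). \tag{10}
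$$

We first estimate $e^{\mathrm i\xi\bar g_l}$ for real $|\xi|\le k/A$. For complex $\zeta$, put
$$
\Phi_j(\zeta)=\prod_{Z\in\mathcal S_j}\big(1+\mathrm i\zeta\xi\varphi_j(Z)/n_j\big).
$$
The generating functional of the Poisson process gives
$$
\mathbb E\Phi_j(\zeta)=e^{\mathrm i\zeta\xi D_j},\qquad
\mathbb E|\Phi_j(\zeta)|^2=\exp\Big(2\,\mathrm{Re}(\mathrm i\zeta\xi D_j)+\frac{|\zeta|^2\xi^2}{n_j}\int\varphi_j^2f\Big). \tag{11}
$$

Let $U_0=e^{-\mathrm i\xi\tau(v)}\Phi_0(1)$, so that $\|U_0\|_2\le e^{Ck}$. For $j\ge1$, let $U_j$ be the Taylor polynomial of $\Phi_j$ at zero, of degree $k_j=\lceil C_2(2^{-j}k+\lambda)\rceil$, evaluated at $\zeta=1$. By (10), $|\xi D_j|\lesssim2^{-j}k$. So for large $C_2$,
$$
|\mathbb EU_j-e^{\mathrm i\xi D_j}|\le\frac{|\xi D_j|^{k_j+1}}{(k_j+1)!}\le e^{-k_j}\le(\log n)^{-8}.
$$
On the circle $|\zeta|=2^{-j(d+1)}$, (10) and (11) give $\|\Phi_j(\zeta)\|_2\le\exp(C2^{-j}k)$. Cauchy's formula and Minkowski's inequality then give
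$$\|U_j\|_2\le2\cdot2^{j(d+1)k_j}\exp(C2^{-j}k).$$

The $U_j$ are independent. Their product $U(\xi)=\prod_{j=0}^JU_j$ therefore satisfies $|\mathbb EU(\xi)-e^{\mathrm i\xi\bar g_l}|\le(\log n)^{-7}$ and
$$
\log\|U(\xi)\|_2\lesssim k+\sum_{j=1}^Jjk_j\lesssim k+J^2\lambda\lesssim k.
$$
The last step uses $J\lesssim\lambda$ and $k\ge\lambda^3$.

Finally, write $H(x)=\sum_{|a|\le k}\alpha_ae^{\mathrm iax}$, where $|\alpha_a|\le1$. The statistic $\hat H_l=\mathrm{Re}\sum_a\alpha_aU(a/(2A))$ has the required properties. ∎

Put $H_l=H(\bar g_l/(2A))$ and $\Delta=C_3A\sigma/k$, with $C_3$ large. If $\Delta\le|g_l|\le2A$, then $\bar g_l$ has the sign of $g_l$ and $|g_l|/2\le|\bar g_l|\le3A$. Lemma A.3 gives
$$
|H_l-\mathbf 1\{g_l<0\}|\le\frac{\Delta^2}{Lg_l^2}\qquad\text{whenever }\Delta\le|g_l|\le2A. \tag{12}
$$

### C.4 Upper bound in Theorem 2

Put
$$q=\min\{L,\lceil3\lambda\sqrt L\rceil\},\qquad k=\lfloor\kappa_0\log n/q\rfloor,$$
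where $\kappa_0\le1$ is a small constant chosen below.

If $k<\lambda^3$, then $\sqrt L\gtrsim\lambda^{-4}\log n$. In particular $L\ge\lambda^4$. Theorem 1 gives $R_n\lesssim n^{-\rho}\lambda^\rho\lesssim a_n\lambda^4$, as required. So assume $k\ge\lambda^3$.

Lemma A.1(ii) provides a multilinear $\Psi$ of degree at most $q$, with $\Psi(0)=1$ and $|\Psi|\le\epsilon$ at the other vertices. Step 2(b) is
$$
\hat\pi(v)=\mathbf 1\{\min_l\tilde g(t_l,v)\ge-A\}\,\Psi(\hat b_1,\dots,\hat b_L),\qquad\hat b_l=\hat H_l\mathbf 1\{l\in S\},
$$
where $S=\{l:\tilde g(t_l,v)\le A\}$. The grid spacing exceeds $2h$, so the $\hat b_l$ are independent given the pilot.

*Bias.* The polynomial $\Psi(b)-\prod_l(1-b_l)$ is multilinear and bounded by $\epsilon$ at the vertices. It is therefore bounded by $\epsilon(1+2\epsilon)^L$ on $[-\epsilon,1+\epsilon]^L$. By independence and Lemma C.1, for every value of the pilot,
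$$
\mathbb E[\Psi(\hat b)\mid\text{pilot}]=\prod_{l\in S}(1-H_l)+O(L\epsilon),\qquad L\epsilon\le k^{-2}. \tag{13}
$$
In particular, the conditional mean of $\hat\pi(v)$ is bounded.

Put $u=|g_*(v)|$ and $\Omega=\{\mathcal E(v)\le\max(A,u/2)\}$. By (9), $\Pr(\Omega^c)\lesssim\min\{1,\Delta^2/u^2\}$. On $\Omega$ there are two cases with $u\ge\Delta$.

- Suppose $u>2A$. Then $\min_l\tilde g(t_l,v)$ has the correct sign and exceeds $A$ in absolute value, so $\hat\pi(v)=\pi(v)$.
- Suppose $\Delta\le u\le2A$. If $\min_l\tilde g(t_l,v)<-A$, then $\hat\pi(v)=\pi(v)=0$. Otherwise $|g_l|\le2A$ for $l\in S$ and $g_l>0$ for $l\notin S$. If $g_*(v)<0$, the minimizing index lies in $S$, and (12) bounds the product in (13) by $\Delta^2/u^2$. If $g_*(v)>0$, the product differs from one by at most $\sum_{l\in S}H_l\le\Delta^2/u^2$. In this case also $k^{-2}\lesssim\Delta^2/u^2$.

It follows that
$$|\mathbb E\hat\pi(v)-\pi(v)|\lesssim\min\{1,\Delta^2/u^2\}.$$
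By (8), the bias of $\int\hat w\hat\pi$ is $O(\Delta)$.

*Variance.* The polynomial $\Psi$ has at most $(L+1)^q$ monomials. By inclusion–exclusion, each coefficient is at most $2^q$ in absolute value. Since $\log L\le k$, Lemma C.1 gives $\mathbb E[\hat\pi(v)^2\mid\text{pilot}]\le e^{Ckq}$. When $u>2A$, the error vanishes on $\Omega$. Together with (9), this yields
$$
\|\hat\pi(v)-\pi(v)\|_2\lesssim e^{C_4kq}\min\{1,A^2/u^2\},
$$
where $C_4$ does not depend on $\kappa_0$.

Values of $\hat\pi$ at points more than $2h$ apart are independent. Applying (8) once on cubes of side $4h$ and once on the unit cube gives
$$
\mathrm{Var}\Big(\int\hat w\hat\pi\Big)\lesssim e^{2C_4kq}A^2h^{d_v-1}\le n^{2C_4\kappa_0}A^2h.
$$
For small $\kappa_0$, this is $o(\Delta^2)$.

*Conclusion.* Since $\sqrt L\le q\le\log n$, we have $a_n=n^{-\rho}(\sqrt L/\log n)^{1-\rho}$. The risk is at most a constant times
$$
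\Delta\asymp n^{-\rho}k^{\rho-1}\log L\lesssim a_n\,(q/\sqrt L)^{1-\rho}\log L\lesssim a_n\min\{L,\lambda^2\}.\qquad∎
$$
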